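\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}

\title{Synthesizing Exact Invariant Clusters for Polynomial Programs\\
by a Finitely Convergent Semidefinite Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Xue, Zhan, Zhi and Yang underapproximate the set of valid parameters of an
invariant template by a hierarchy of semidefinite programs (SDPs). They prove
convergence in Lebesgue measure, on compact domains and under a non-degeneracy
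assumption. We enlarge their hierarchy so that, in exact real arithmetic, it
reaches the \emph{whole} valid set after finitely many levels and detects that
it has done so. This holds for every polynomial loop and every semialgebraic
template, with no assumption of non-degeneracy, compactness or non-empty
interior. The clusters are described by tests with one quantified real
variable; conjunctions of polynomial inequalities cannot be exact in general.
A variant with three more quantified variables is exact at an explicit level,
singly exponential in the number of program variables. For continuous
non-polynomial loops on compact boxes we prove convergence in measure, provided
that the template has a free affine part, the loop body has at most countably
many fixed points, and the postcondition satisfies a closure condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

A proof of a loop in Hoare logic \cite{hoare} rests on an inductive invariant.
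A common way to find one is to fix a template with unknown parameters $\ba$ and
to solve the invariant conditions for them. The solutions form the \emph{valid
set} $R_I$, and a subset of $R_I$ describes an \emph{invariant cluster}. The
larger the cluster, the more likely it is to contain a useful invariant after
the specification has changed.

For polynomial programs, $R_I$ can be computed by quantifier elimination
\cite{kapur}, in principle in singly exponential time \cite{renegar,bpr}, but
available tools handle only small instances. Encodings by Positivstellensatz
certificates \cite{chatterjee} lead to non-convex constraints. Wang, Xue, Zhan,
Zhi and Yang \cite{wang} proposed a convex alternative, based on Lasserre's
approximation of sets defined with quantifiers \cite{lasserre15}. Their main
theorem states that, on compact domains, a hierarchy of SDPs yields clusters
converging to $R_I$ in Lebesgue measure, provided that certain value functions
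vanish only on null sets. If $R_I$ also has an interior point, an invariant is
found. They leave completeness open for general semialgebraic templates, and
their treatment of non-polynomial programs is not complete. The later work
\cite{wu} also proves asymptotic convergence and weak completeness under
additional assumptions.

Other results on SDP hierarchies do not close this gap. Magron, Henrion and
Lasserre \cite{mhl} dispense with the null-set assumption for polynomial images
of compact sets, but their convergence is asymptotic, and the violation of an
invariant condition involves a strict inequality. Convergence rates are studied
in \cite{stl}, and optimal ones for polynomial optimization are announced in
\cite{rates}. Finite convergence is known for the minimum of a \emph{single}
polynomial optimization problem, after gradient or Jacobian equations are added
\cite{nds,nie}, or after a symbolic decomposition of singular loci
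\cite{maimagron}. A cluster requires one finite computation that works for all
parameters, including those at which the constraints are singular.

In this paper, we give such a computation. Each invalid parameter has a
canonical counterexample. At each level, one SDP finds equations that these
counterexamples satisfy, and linear systems find curves that pass through them.
The equations are handed to the next level. We show that after finitely many
levels the curves cover all canonical counterexamples. No resultant, Gr\"obner
basis or decomposition into components is computed by the hierarchy. To our
knowledge, finite convergence of this kind was not known for SDP approximations
of invariant clusters.

Our contributions are the following.
\begin{enumerate}
\item For all polynomial loops and semialgebraic templates, we give a sound
hierarchy that halts with exactly $R_I$
(Theorems~\ref{thm:sound}--\ref{thm:complete}). In the setting of \cite{wang},
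each level can retain the cluster found there at the same degree.
\item We bound the level at which a deformed variant is exact
(Theorem~\ref{thm:level}). The bound does not depend on the coefficients or on
the number of parameters.
\item For templates with a free affine part, we derive the non-degeneracy
assumption of \cite{wang} from two conditions on the fixed points and exit
states of the loop. Under these conditions we extend convergence in measure to
continuous programs on boxes (Theorem~\ref{thm:cont}).
\end{enumerate}
As in the theorems of \cite{wang}, SDPs are assumed to be solved exactly. We
report no experiments, and we do not claim a better worst-case complexity than
that of symbolic quantifier elimination.

Several ingredients are borrowed. Extracting vanishing polynomials from an SDP
solution of maximal rank is due to Lasserre, Laurent and Rostalski \cite{llr};
see also \cite{bm}. Our vector fields are logarithmic in the sense of Saito
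\cite{saito}, and their use resembles Stokes constraints \cite{lasserre17}.
Descent through the critical points of a distance function appears in
\cite{ars}, and an alternation of radicals with differentiation in Kohn's
algorithm \cite{kohn}. The curves are parametric univariate representations,
cf.\ \cite{rouillier}, used like the test points of \cite{weispfenning}.

Section~\ref{sec:overview} explains the idea on an example, and
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} presents the
hierarchy and the main theorem. Section~\ref{sec:additional} bounds the level,
Section~\ref{sec:ext} treats non-polynomial programs, and
Section~\ref{sec:concl} concludes.

\section{Overview}\label{sec:overview}

\subsection{An Example}
Consider a damped Fibonacci loop, whose state stays in the unit disc.
\begin{verbatim}
    // Precondition: x = 0 and y = -1
    while (*) { (x, y) = (y / 2, (x + y) / 2); }
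    // Postcondition: y <= 3/5
\end{verbatim}
Take the template $y-ax\le0$ with $a\in[-1,1]$. It is preserved if and only if
$l=(x+(1-a)y)/2$ is non-positive on the half-disc $y\le ax$. On the line $y=ax$
we have $l=(1+a-a^2)x/2$, which forces $a=a^*=(1-\sqrt5)/2$. This value is
valid: the initial state lies in the half-disc,
$l=\frac{1-a^*}{2}(y-a^*x)$, and $y<0.53$ on the half-disc. Thus $R_I=\{a^*\}$.

\subsection{Why Polynomial Majorants Fail}
The method of \cite{wang} returns a subset of $\{p\le0\}$, where the polynomial
$p(a)$ bounds $l$ from above on the half-disc. Hence
$p(a)\ge|1+a-a^2|/(2\sqrt{1+a^2})$ on $[-1,1]$. So $p$ can be non-positive only
at $a^*$. It would then have a double zero there, which the same inequality
forbids. The cluster is therefore empty at every degree.

\subsection{Following the Worst Counterexample}
Let $a$ be invalid, and let $(x,y)$ maximize $l$ on the half-disc, so that
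$l>0$. The flows of
\[
(1-x^2-y^2)(x\partial_x+y\partial_y)
\quad\text{and}\quad
(ax-y)(x\partial_y-y\partial_x)
\]
preserve the half-disc in both time directions. The derivatives of $l$ along
them must vanish at the maximizer, which gives
\[
x^2+y^2=1,\qquad (ax-y)\bigl((1-a)x-y\bigr)=0 .
\]
It therefore suffices to look for counterexamples on the curves $(t,at)$ and
$(t,(1-a)t)$. The only parameter with no counterexample on them is $a^*$. Here
we found the fields and the curves by hand. The hierarchy below searches for
such objects, possibly different ones, by SDP and linear algebra.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notions}
We write $\R^d[\cdot]$ and $\Sigma^d[\cdot]$ for the polynomials and the sums of
squares of degree at most $d$, and $\mu$ for Lebesgue measure. A \emph{formula}
is a Boolean combination of strict and non-strict polynomial inequalities.

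A \emph{polynomial loop} has a semialgebraic state space
$C_{\bx}\subseteq\R^n$ and branches with guards $G_1,\dots,G_k$ and polynomial
updates $\bm f_1,\dots,\bm f_k$. The guards, the precondition $\mathit{Init}$,
the exit condition $\mathit{Exit}$ and the postcondition $\mathit{Safe}$ are
formulas in $\bx$. A \emph{semialgebraic template} is a formula
$\mathit{Inv}(\ba,\bx)$ with a semialgebraic parameter range
$C_{\ba}\subseteq\R^m$. Both $C_{\bx}$ and $C_{\ba}$ may be unbounded.

\subsection{Invariants and Invariant Clusters}
\begin{definition}[Valid Set]\label{def:valid}
The set $R_I$ consists of the $\ba\in C_{\ba}$ such that, for all
$\bx\in C_{\bx}$,
\begin{enumerate}
\item $\mathit{Init}(\bx)\Rightarrow\mathit{Inv}(\ba,\bx)$;
\item $G_i(\bx)\wedge\mathit{Inv}(\ba,\bx)\Rightarrow
\mathit{Inv}(\ba,\bm f_i(\bx))$ for $i=1,\dots,k$;
\item $\mathit{Exit}(\bx)\wedge\mathit{Inv}(\ba,\bx)\Rightarrow\mathit{Safe}(\bx)$.
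\end{enumerate}
We identify a cluster with a subset of $R_I$, and call it \emph{exact} if it
equals $R_I$.
\end{definition}

\subsection{Sum-of-squares Relaxations}\label{sec:sos}
In \cite{wang}, $C_{\ba}$ and $C_{\bx}$ are compact basic semialgebraic sets
whose descriptions include a ball constraint. The formulas are
$\mathit{Pre}\le0$, $c_i\le0$, $\mathit{Post}\le0$ and $I\le0$, and the exit
condition is $\bigwedge_i c_i\ge0$. Each condition $i=0,\dots,k+1$ then says
that $l_i(\ba,\cdot)\le0$ on the compact set $K_i(\ba)\subseteq C_{\bx}$ given
by its premise. Here $l_0=I$, $l_i=I(\ba,\bm f_i(\bx))$ for $1\le i\le k$, and
$l_{k+1}=\mathit{Post}$. For a fixed $M>0$, put
\[
J_i(\ba)=\max\Bigl(-M,\ \sup_{\bx\in K_i(\ba)}l_i(\ba,\bx)\Bigr).
\]
For a set described by inequalities $g_j\ge0$, let
$\mathcal Q_d=\Sigma^{2d}+\sum_j g_j\Sigma^{2d}$. With
$K_i=\{(\ba,\bx)\mid\ba\in C_{\ba},\,\bx\in K_i(\ba)\}$, the relaxation of
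degree $d$ is
\begin{equation}\label{eq:old}
\inf_{p\in\R^{2d}[\ba]}\int_{C_{\ba}}p\,d\mu
\quad\text{s.t.}\quad
p-l_i\in\mathcal Q_d(K_i),\quad p+M\in\mathcal Q_d(C_{\ba}\times C_{\bx}).
\end{equation}
Every feasible $p$ satisfies $p\ge J_i$ on $C_{\ba}$, and the infimum tends to
$\int_{C_{\ba}}J_i\,d\mu$ as $d\to\infty$ \cite{lasserre15,wang}. The
convergence theorem of \cite{wang} deduces that the sets $\{p\le0\}$ of optimal
solutions converge in measure to $\{J_i\le0\}$ if
\begin{equation}\label{eq:nondeg}
\mu\{\ba\in C_{\ba}\mid J_i(\ba)=0\}=0 .
\end{equation}
Section~\ref{sec:overview} showed that this method can miss a non-empty valid
set. There are two further obstructions.

\begin{proposition}\label{prop:limits}
In the setting of \cite{wang}:
\begin{enumerate}
\item there is an instance with $R_I=[0,1]$ for which every cluster obtained
from \eqref{eq:old} is finite;
\item there is an instance for which every cluster
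$\{\ba\in C_{\ba}\mid p_1\le0,\dots,p_s\le0\}$, with polynomials $p_j$, misses
a part of $R_I$ of positive measure.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) On the unit disc, start at the origin and take the guard $y\ge0$, the
update $x:=x-y$, a true postcondition and $I=ax$ with $a\in[-1,1]$. Then
$J_1=0$ on $[0,1]$ and $J_1>0$ on $[-1,0)$, and $R_I=[0,1]$. A polynomial
$p\ge J_1$ is non-negative and non-zero, so $\{p\le0\}$ is finite.

(2) On $[0,1]$, take a false precondition, a true postcondition, the guard
$x^2\le0$, the update $x:=1$ and $I=a_1(1-x)+a_2x$ with $\ba\in[-1,1]^2$. Then
$R_I$ is the complement of the quadrant $\{a_1\le0<a_2\}$. We use the classical
fan argument \cite{abr}. Suppose that non-zero polynomials $p_j$ are
non-positive almost everywhere on $R_I$, and hence on the other three
quadrants. Let $e$ exceed their degrees. For small $\epsilon>0$, each $p_j$ has
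the sign of one fixed term of $p_j$ at the four points
$(\pm\epsilon^e,\pm\epsilon)$, so the product of its four signs is positive.
Three of them are negative, and so is the fourth. Thus all $p_j$ are negative
at an invalid parameter.
\end{proof}

So \eqref{eq:nondeg} cannot simply be dropped, and exact clusters need a richer
description than a conjunction of polynomial inequalities.

\section{Exact Computation of the Valid Set}\label{sec:main}

\subsection{Representing $R_I$ by Systems}
Let $\bz=(z_1,\dots,z_N)$, $A=\R[\ba,\bz]$ and $A_d=\R^d[\ba,\bz]$. A
\emph{system} consists of $g_1,\dots,g_r\in A$ and a finite set $H\subseteq A$.
It defines
\[
V(\ba)=\{\bz\in\R^N\mid g_j(\ba,\bz)\ge0\ \forall j,\ \ h(\ba,\bz)=0\ \forall h\in H\},
\qquad R=\{\ba\in\R^m\mid V(\ba)=\emptyset\}.
\]
We also fix a polynomial $l$ that is positive on every $V(\ba)$; the choice
$l=1$ is always possible.

Negate each implication of Definition~\ref{def:valid}, conjoin
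$\ba\in C_{\ba}$ and $\bx\in C_{\bx}$, and write the result as a disjunction of
conjunctions of inequalities. In each conjunction, let $l$ be the product of
the polynomials required to be strictly positive. Make these inequalities
non-strict, and add the equation $yl-1=0$ in a new variable $y$. This yields
finitely many systems in $\bz=(\bx,y)$, with $N=n+1$, whose sets $R(i)$ satisfy
\begin{equation}\label{eq:inter}
R_I=C_{\ba}\cap\bigcap_i R(i).
\end{equation}
We now treat one system.

Put $\phi_0=\|\bz\|^2$ and $\phi_\nu=z_\nu$ for $1\le\nu\le N$. If $V(\ba)$ is
non-empty, then, being closed, it has a unique point $\xi(\ba)$ at which
$(\phi_0,\dots,\phi_N)$ is lexicographically least. This is the \emph{canonical
counterexample}. (In the setting of \cite{wang} one may take $\phi_0=-l$
instead, as in Section~\ref{sec:overview}. The proofs need only that $\xi(\ba)$
exists.)

\subsection{The Hierarchy}
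Level $d$ receives a linear space $E_d\subseteq A_d$ of equations. We start
with $E_{d_0}=\operatorname{span}H$, where $d_0\ge1$ bounds the degrees in $H$.
Let
\[
L_d=\operatorname{span}\{\lambda q\mid\lambda\in A_{2d},\ q\in E_d\}.
\]

\begin{definition}[Admissible Fields]\label{def:adm}
Let $0\le\nu\le N$. A vector field $X=\sum_{j=1}^N X_j\,\partial/\partial z_j$
with $X_j\in A_d$ is \emph{$\nu$-admissible} at level $d$ if
\[
Xq\in L_d\ \ (q\in E_d),\qquad
Xg_j\in A_{2d}\,g_j+L_d\ \ (1\le j\le r),\qquad
X\phi_j\in L_d\ \ (0\le j<\nu).
\]
\end{definition}

These conditions are linear in $X$. So the space
$T_d=\sum_{\nu=0}^N\{X\phi_\nu\mid X\text{ is $\nu$-admissible}\}$ is found by
linear algebra. Our cone of certificates is
\[
\cM_d=\Sigma^{2d}[\ba,\bz]+\sum_{j=1}^r g_j\,\Sigma^{2d}[\ba,\bz]+L_d+T_d .
\]
Let $\bm b$ be the vector of monomials of $A_d$, and identify polynomials with
their coefficient vectors. The SDP of level $d$ is
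\begin{equation}\label{eq:new}
\max\ \operatorname{tr}Z\quad\text{s.t.}\quad
0\preceq Z\preceq\mathrm{Id},\qquad -\bm b^{T}Z\bm b\in\cM_d .
\end{equation}

\begin{lemma}[Solvability]\label{lem:sdp}
The set $U_d=\{q\in A_d\mid-q^2\in\cM_d\}$ is a linear space containing $E_d$.
The unique optimal $Z$ in \eqref{eq:new} is the orthogonal projector onto $U_d$.
\end{lemma}
\begin{proof}
The set $U_d$ is closed under scaling, and under addition because
$-(q+q')^2=-2q^2-2q'^2+(q-q')^2$. For $q\in E_d$ we have $-q^2\in L_d$.

Let $Z$ be feasible, with positive eigenvalues $\lambda_j$ and corresponding
orthonormal eigenvectors $q_j$. Then
$-\lambda_jq_j^2=-\bm b^TZ\bm b+\sum_{i\ne j}\lambda_iq_i^2\in\cM_d$, so the
range of $Z$ lies in $U_d$. Hence $\operatorname{tr}Z\le\dim U_d$, with equality
only for the projector. The projector is feasible, as one sees by summing
$-q^2$ over an orthonormal basis of $U_d$.
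\end{proof}

\begin{definition}[Tests]
A \emph{test} is a pair $(w,\bm v)$ with $w\in\R[\ba]$ and
$\bm v\in\R[\ba,t]^N$, where $t$ is a single variable. A parameter $\ba$
\emph{passes} it if $w(\ba)=0$, or if $\bm v(\ba,t)/w(\ba)\notin V(\ba)$ for all
$t\in\R$.
\end{definition}

Every $\ba\in R$ passes every test. Put
$u_\theta=\sum_{\nu=1}^N\theta^{\nu-1}z_\nu$. Level $d$ has three steps.

\begin{description}
\item[Step 1:] Solve \eqref{eq:new} to obtain $U_d$.
\item[Step 2:] For each $\theta=1,\dots,d$, solve the linear system
\begin{equation}\label{eq:curve}
w(\ba)\,z_\nu-v_\nu(\ba,u_\theta)\in L_d\qquad(\nu=1,\dots,N)
\end{equation}
for $w\in\R^d[\ba]$ and $\bm v\in\R^d[\ba,t]^N$. Record a basis of its solutions
as tests. Let $E_{d+1}$ be the span of $U_d$ and of all these $w$.
\item[Step 3:] Optionally, choose $p_d\in\R[\ba]$ with $p_d-l\in\cM_d$. Output
the set $R^{(d)}$ of all $\ba$ that pass every test recorded so far and satisfy
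\begin{equation}\label{eq:cluster}
q(\ba)\ne0\ \text{ for some }q\in E_{d+1}\cap\R[\ba],
\qquad\text{or}\qquad p_d(\ba)\le0 .
\end{equation}
Halt if $1\in E_{d+1}$.
\end{description}
The last clause of \eqref{eq:cluster} is omitted if no $p_d$ is chosen. After
halting, $R^{(d)}$ is kept constant. For the loop we set
$R_I^{(d)}=C_{\ba}\cap\bigcap_iR^{(d)}(i)$.

\begin{remark}
In the setting of \cite{wang} we have $l=l_i$ and
$\mathcal Q_d(K_i)\subseteq\cM_d$. Any solution of \eqref{eq:old} can thus serve
as $p_d$, and then $R_I^{(d)}$ contains the cluster of \cite{wang}. One may also
solve \eqref{eq:old} with the larger cone $\cM_d$.
\end{remark}

\begin{remark}\label{rem:qf}
The description of $R^{(d)}$ contains no program variables. For a given $\ba$,
membership is decided by the signs of univariate polynomials. The variable $t$
can also be removed: when the total number of variables is fixed, quantifier
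elimination takes a number of arithmetic operations polynomial in the size of
the formula and in the degrees \cite[Chapter~14]{bpr}. Here that number of
variables is $m+1$, whatever $n$ is.
\end{remark}

\subsection{Soundness, Convergence and Completeness}

\begin{lemma}\label{lem:witness}
Suppose that $V(\ba)\neq\emptyset$ and that $\ba$ passes all tests recorded up
to and including level $d$. Then, at the point $(\ba,\xi(\ba))$, every element
of $\cM_d$ is non-negative and every element of $E_{d+1}$ vanishes.
\end{lemma}
\begin{proof}
Write $\xi=\xi(\ba)$. The space $E_{d_0}$ vanishes at $(\ba,\xi)$, so by
induction we may assume that $E_d$ does. Let $X$ be $\nu$-admissible, and let
$\gamma$ be the integral curve of $X(\ba,\cdot)$ with $\gamma(0)=\xi$, defined
on an open interval around $0$.

By the first condition of Definition~\ref{def:adm}, the values along $\gamma$ of
a basis of $E_d$ solve a homogeneous linear differential system with zero
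initial value. Hence $E_d$ and $L_d$ vanish along $\gamma$. By the second
condition, each $g_j$ then solves a scalar homogeneous linear equation along
$\gamma$, so it stays non-negative. Since $H\subseteq E_d$, the curve stays in
$V(\ba)$. By the third condition, $\phi_0,\dots,\phi_{\nu-1}$ are constant on
it. The definition of $\xi$ now implies that $\phi_\nu\circ\gamma$ is minimal at
$0$, so $(X\phi_\nu)(\ba,\xi)=0$.

Thus $T_d$ vanishes at $(\ba,\xi)$. Consequently $\cM_d$ is non-negative there,
and $U_d$ vanishes there. Finally, let $(w,\bm v)$ be recorded at level $d$. If
$w(\ba)\ne0$, then \eqref{eq:curve} gives
$\xi=\bm v(\ba,u_\theta(\xi))/w(\ba)$, and $\ba$ fails this test. Hence
$w(\ba)=0$.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
For every system and every level, $R^{(d)}\subseteq R$. Moreover,
$R\setminus R^{(d)}\subseteq\{q=0\}$ for every $q\in E_{d+1}\cap\R[\ba]$. In
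particular, $R^{(d)}=R$ if the hierarchy halts at level $d$.
\end{theorem}
\begin{proof}
Suppose that $\ba\notin R$ passes all tests. By Lemma~\ref{lem:witness}, every
$q\in E_{d+1}\cap\R[\ba]$ vanishes at $\ba$, and
$p_d(\ba)\ge l(\ba,\xi(\ba))>0$. So \eqref{eq:cluster} fails. Conversely,
$\ba\in R$ passes all tests, and so lies in $R^{(d)}$ once $q(\ba)\ne0$ for such
a $q$.
\end{proof}

Thus the first non-zero equation in $\ba$ alone already certifies that the
missed parameters form a null set. We now prove the main result.

\begin{theorem}[Finite Convergence]\label{thm:main}
For every system, the hierarchy, run in exact arithmetic, halts after finitely
many levels. Consequently, for every polynomial loop and every semialgebraic
template, $R_I^{(d)}=R_I$ for all sufficiently large $d$.
\end{theorem}
\begin{proof}
The second statement follows from the first, Theorem~\ref{thm:sound} and
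\eqref{eq:inter}. Suppose that the hierarchy never halts. The spaces $E_d$
increase. Let $\fa$ be the ideal of $A$ generated by their union.

\medskip\noindent\emph{(a) The ideal $\fa$ is proper and radical.}
Each element of $\fa$ lies in $L_d$ for all large $d$. If $q^2\in\fa$, it
follows that $q\in U_d\subseteq E_{d+1}$ for large $d$. So $\fa=\bigcup_dE_d$,
and $\fa$ is radical. It is proper because the hierarchy does not halt.

A finite Gr\"obner basis of $\fa$ for a degree-compatible order is contained in
$E_d$ for large $d$. Division by it does not raise degrees, so
\begin{equation}\label{eq:trunc}
\fa\cap A_{2d}\subseteq L_d\qquad\text{for all large }d.
\end{equation}
Write $\fa=\fp_1\cap\dots\cap\fp_s$ with distinct minimal primes. Let
$\mathbb K_i$ be the fraction field of $A/\fp_i$, and let $\mathbb F_i$ be its
subfield generated by $\R$ and the classes of $a_1,\dots,a_m$.

\medskip\noindent\emph{(b) Each $\mathbb K_i$ is algebraic over $\mathbb F_i$.}
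Suppose this fails for $\fp=\fp_i$. In characteristic zero, $\mathbb K_i$ then
has a non-zero derivation $D$ that vanishes on $\mathbb F_i$. After multiplying
$D$ by a common denominator, each $Dz_j$ is the class of some $Y_j\in A$, and
not all $Y_j$ lie in $\fp$. The field $Y=\sum_jY_j\,\partial/\partial z_j$
induces $D$ on $A/\fp$, so $Y\fp\subseteq\fp$.

Choose $c\notin\fp$ that lies in all the other minimal primes and is divisible
by every $g_j\notin\fp$. Then $c\,\fp\subseteq\fa$. Since $Y\phi_j=Y_j$ for
$j\ge1$, there is a least $\nu\ge0$ with $Y\phi_\nu\notin\fp$. Put
\[
\psi=c\,(Y\phi_\nu)\notin\fp,\qquad X=-\psi\,c\,Y .
\]
Then $X\fp\subseteq\fa$, and $X\phi_j\in\fa$ for $j<\nu$. Also, $Xg_j$ lies in
$\fa$ if $g_j\in\fp$, and is a multiple of $g_j$ otherwise. The field $X$ does
not depend on $d$, and $E_d\subseteq\fp\cap A_d$. By \eqref{eq:trunc}, $X$ is
therefore $\nu$-admissible at all large levels. Hence
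$-\psi^2=X\phi_\nu\in T_d$, and $\psi\in U_d\subseteq\fp$ for large $d$. This is
a contradiction.

\medskip\noindent\emph{(c) Step 2 finds an equation outside $\fa$.}
Among the primes $\fp_i\cap\R[\ba]$, choose one, $\fq$, that is minimal under
inclusion. Let $S=\R[\ba]\setminus\fq$, and let $\mathbb F$ be the fraction
field of $\R[\ba]/\fq$. If $\fp_i\cap\R[\ba]\ne\fq$, then $\fp_i$ meets $S$, by
minimality. If $\fp_i\cap\R[\ba]=\fq$, then by (b) the domain $S^{-1}(A/\fp_i)$
is generated over $\mathbb F$ by finitely many algebraic elements, and so it is
the finite extension $\mathbb K_i$. The primes of this second kind thus become
distinct maximal ideals of $S^{-1}A$. The Chinese remainder theorem gives
\[
B:=S^{-1}(A/\fa)\cong\prod_{i:\ \fp_i\cap\R[\ba]=\fq}\mathbb K_i .
\]
By separability, $B$ has exactly $\dim_{\mathbb F}B$ homomorphisms over
$\mathbb F$ into an algebraic closure of $\mathbb F$. Each is determined by the
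image of $\bz$, so two distinct ones agree on $u_\theta$ for at most $N-1$
values of $\theta$. For some positive integer $\theta$, the element $u_\theta$
therefore has $\dim_{\mathbb F}B$ distinct images, and hence
$B=\mathbb F[u_\theta]$.

Express each $z_\nu$ as a polynomial in $u_\theta$ and clear denominators. We
obtain $w\in S$ and $\bm v\in\R[\ba,t]^N$ with
$wz_\nu-v_\nu(\ba,u_\theta)\in\fa$ for all $\nu$. For large $d$, this pair solves
\eqref{eq:curve}. Hence $w\in E_{d+1}\cap\R[\ba]\subseteq\fq$, which contradicts
$w\in S$.
\end{proof}

\begin{theorem}[Strong Completeness]\label{thm:complete}
If some instance of a semialgebraic template is an invariant of a polynomial
loop, then the final cluster is non-empty. One of its elements can be computed
by removing $t$ as in Remark~\ref{rem:qf}, running the hierarchy on finitely
many further systems, and isolating real roots of univariate polynomials.
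\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main}. Split a quantifier-free
formula for $R_I$ into conjunctions. As before, turn each into a system, now
with unknowns $(\ba,y)$ and no parameters. One of these systems has a solution.
Its hierarchy halts, and by Theorem~\ref{thm:sound} some recorded test fails.
That test is a polynomial curve meeting the solution set. Substituting it into
the constraints leaves a satisfiable condition on one variable.
\end{proof}

\section{Additional Techniques}\label{sec:additional}

\subsection{Bounding the Level by a Deformation}
The proof of Theorem~\ref{thm:main} gives no bound on the level. We obtain one
by running the same hierarchy on a deformed system. The deformation is of the
kind used in the critical point method \cite{gv,renegar,jps}, and the bound
relies only on Step~2.

Write each equation of a system as two inequalities, so that $V(\ba)$ is given
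by $g_1,\dots,g_r\ge0$. Introduce two new parameters $\rho,s$, and put
\[
g_0=\rho-\|\bz\|^2,\qquad P=\prod_{j=0}^r(1+sg_j),\qquad
\delta=\sum_{j=0}^r(1+\deg g_j),\qquad
h_\nu=z_\nu^{\delta}-1-s\frac{\partial P}{\partial z_\nu}.
\]
The deformed system has the inequalities $1+sg_j\ge0$ for $0\le j\le r$, the
equations $h_\nu=0$ for $1\le\nu\le N$, and $l=1$; we start it at $d_0=\delta$.
Denote its solution sets by $V'(\ba,\rho,s)$ and its clusters by $R'^{(d)}$.
Define
\[
\widehat R^{(d)}=\{\ba\mid\forall\rho>0\ \exists s_0\ \forall s>s_0:\
(\ba,\rho,s)\in R'^{(d)}\}.
\]
Remark~\ref{rem:qf} applies to this description, with $m+4$ variables.

\begin{theorem}[Explicit Level]\label{thm:level}
For every system, $\widehat R^{(d)}\subseteq R$ at every level, and
$\widehat R^{(d)}=R$ for $d\ge N\delta^{2N}$.
\end{theorem}
\begin{proof}
Fix $\ba$ and $\rho>0$. For $s>0$, the compact sets
$W_s=\{\bz\mid g_j\ge-1/s,\ 0\le j\le r\}$ decrease to
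$V(\ba)\cap\{\|\bz\|^2\le\rho\}$. If $\ba\in R$, then $W_s$, and with it
$V'(\ba,\rho,s)$, is empty for large $s$.

Suppose instead that $\bz^0\in V(\ba)$, and take $\rho>\|\bz^0\|^2$. The $h_\nu$
are the partial derivatives of
\[
\Phi=\sum_{\nu=1}^N\Bigl(\frac{z_\nu^{\delta+1}}{\delta+1}-z_\nu\Bigr)-sP .
\]
Let $C$ bound the absolute value of the sum on $W_1$, and let $s>\max(1,2C)$.
Since $P(\bz^0)\ge1$, we have $\Phi(\bz^0)<-C$, whereas $\Phi\ge-C$ at the points
of $W_s$ with $P=0$. A minimizer of $\Phi$ on $W_s$ is therefore an interior
point, and it belongs to $V'(\ba,\rho,s)$. With Theorem~\ref{thm:sound}, this
proves $\widehat R^{(d)}\subseteq R$.

Let $\kappa=\delta^N$, and let $\bm m$ be the vector of the $\kappa$ monomials in
$\bz$ with all exponents below $\delta$. It contains $z_1,\dots,z_N$. Replacing
$z_\nu^\delta$ by $1+s\,\partial P/\partial z_\nu$ in a monomial lowers the
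degree in $\bz$ and does not raise the total degree. Repeating this gives
\begin{equation}\label{eq:reduce}
(1,u_\theta,\dots,u_\theta^{\kappa-1})^T
=\Gamma(\ba,\rho,s)\,\bm m+\sum_\nu h_\nu\bm\lambda_\nu ,
\end{equation}
where the entries of $\Gamma$ and $\bm\lambda_\nu$ in the row of $u_\theta^j$
have degree at most $j$.

Choose a positive integer $\theta\le N\kappa^2$ such that $u_\theta$ is
injective on the $\kappa$ points whose coordinates are $\delta$-th roots of
unity. This is possible because each pair of points excludes at most $N-1$
values. Set $s=0$ and evaluate \eqref{eq:reduce} at these points. The $h_\nu$
vanish, and the left sides form an invertible Vandermonde matrix. So
$w=\det\Gamma$ satisfies $w(\ba,\rho,0)\ne0$ for \emph{every} $(\ba,\rho)$.

Multiplying \eqref{eq:reduce} by the adjugate of $\Gamma$ gives a solution
$(w,\bm v)$ of \eqref{eq:curve} in which $w$, $\bm v$ and the multipliers of the
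$h_\nu$ have degree at most $\kappa^2$. Thus, for $d\ge N\kappa^2$, either the
hierarchy has already halted or $w\in E_{d+1}$. Now let $\ba\in R$ and $\rho>0$.
For all large $s$ we have $V'(\ba,\rho,s)=\emptyset$ and $w(\ba,\rho,s)\ne0$. By
Theorem~\ref{thm:sound}, $(\ba,\rho,s)\in R'^{(d)}$.
\end{proof}

\subsection{Numerical Errors in SDP Solving}
By the proof of Lemma~\ref{lem:sdp}, every feasible $Z$ in \eqref{eq:new} is
singular unless $U_d=A_d$. Moreover, the next level uses the range of the
optimal $Z$ as exact data. A floating-point implementation would have to recover
and verify that range. Our theorems make no claim about unverified numerical
output.

\section{Extension to Non-polynomial Functions}\label{sec:ext}

We return to the notation of Section~\ref{sec:sos}, with $C_{\ba}$ and $C_{\bx}$
compact boxes. Now $\mathit{Pre}$, $\mathit{Post}$, $c_i$ and $\bm f_i$ are only
assumed to be continuous, so quantifier elimination is not available. An
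\emph{exit state} is a point of $C_{\bx}$ with all $c_i\ge0$. We assume:
\begin{itemize}
\item[(A1)] The template has a free affine part:
$I=a_0+a_1x_1+\dots+a_nx_n+I'(\ba',\bx)$, where $I'$ is a polynomial and $\ba'$
collects the remaining parameters.
\item[(A2)] Each $\bm f_i$ has at most countably many fixed points in
$C_{\bx}\cap\{c_i\le0\}$.
\item[(A3)] Each exit state with $\mathit{Post}=0$ is a limit of exit states
with $\mathit{Post}>0$.
\end{itemize}
Conditions (A2) and (A3) do not involve the template. Condition (A2) holds
whenever the loop has no infinite run from any state of $C_{\bx}$.

For $j\ge1$, write the constraints of $K_i$ in the form $g\ge0$. Replace each
non-polynomial function among these $g$ and $l_i$ by a polynomial upper bound
within $1/j$ on $C_{\ba}\times C_{\bx}$. Such bounds exist by the Weierstrass
theorem, and we assume that they are supplied. Let $p_{ijd}$ be a feasible
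solution of the resulting program \eqref{eq:old} whose value is within $1/d$ of
the infimum. Omitting infeasible programs, put
\[
S^{(d)}=\bigcap_{i=0}^{k+1}\ \bigcup_{j\le d}\
\{\ba\in C_{\ba}\mid p_{ijd}(\ba)\le0\}.
\]

\begin{theorem}[Convergence for Continuous Programs]\label{thm:cont}
Under \textup{(A1)--(A3)}, condition \eqref{eq:nondeg} holds for every $i$.
Moreover, $S^{(d)}\subseteq R_I$ and $\mu(R_I\setminus S^{(d)})\to0$. In
particular, if $\mu(R_I)>0$, then $S^{(d)}$ is non-empty for large $d$.
\end{theorem}
\begin{proof}
The functions $J_i$ are defined and upper semicontinuous on all of $\R^m$, so
the sets $Z_i=\{J_i=0\}$ are Borel. If $\ba\in Z_0$, any increase of $a_0$ makes
$J_0$ positive. If $\ba\in Z_{k+1}$, some exit state has $I\le0$ and
$\mathit{Post}=0$. Any decrease of $a_0$ makes $I$ negative near that state, and
then $J_{k+1}>0$ by (A3). So $Z_0$ and $Z_{k+1}$ meet each line in the $a_0$
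direction at most once, and they are null.

Let $1\le i\le k$, fix $\ba'$, and consider the slice of $Z_i$ in the variables
$(a_0,\dots,a_n)$. Discard the hyperplanes $I(\ba,\bx)=0$ belonging to the
countably many fixed points $\bx$ in (A2). For each remaining $\ba$ in the slice,
there is $\bx\in K_i(\ba)$ with $I(\ba,\bm f_i(\bx))=0$, and necessarily
$\bm f_i(\bx)\ne\bx$. The affine functions $\lambda$ with
$\lambda(\bx)<0<\lambda(\bm f_i(\bx))$ form a non-empty open cone. Adding any of
them to $I$ makes $J_i$ positive. Hence $\ba$ is not a density point of the
slice. By the Lebesgue density theorem the slice is null, and by Fubini's
theorem so is $Z_i$.

Let $J_{ij}$ be the value function of the $j$-th polynomial replacement. On
$C_{\ba}$ we have $p_{ijd}\ge J_{ij}\ge J_i$, which gives
$S^{(d)}\subseteq R_I$. Every limit point of maximizers defining $J_{ij}(\ba)$,
as $j\to\infty$, lies in $K_i(\ba)$. By compactness, $J_{ij}\to J_i$ pointwise.
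For fixed $j$, the result recalled after \eqref{eq:old} gives
$p_{ijd}\to J_{ij}$ in $L^1(C_{\ba})$. Therefore
\[
\limsup_{d\to\infty}\mu(R_I\setminus S^{(d)})
\le\sum_{i=0}^{k+1}\mu\{\ba\in C_{\ba}\mid J_i(\ba)\le0\le J_{ij}(\ba)\}.
\]
The right side tends to $0$ as $j\to\infty$, by dominated convergence and
\eqref{eq:nondeg}.
\end{proof}

For polynomial data, this shows that under (A1)--(A3) the unchanged hierarchy
of \cite{wang} converges without assuming \eqref{eq:nondeg}.

\section{Conclusions and Future Work}\label{sec:concl}

Adding two linear spaces to the certificates of \cite{wang}, and passing the
equations found at one level to the next, gives an SDP hierarchy that computes
the exact valid set of any polynomial loop and semialgebraic template in
finitely many steps. For continuous programs on boxes we obtained convergence
in measure under (A1)--(A3).

We do not know whether the undeformed hierarchy always halts at a singly
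exponential level. It also remains to develop a certified numerical
implementation, and to find out how early the hierarchy halts on practical
programs.

\end{document}
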